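# The Watermark Discovery Boundary for Arbitrary Localization Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

After watermarked text from a large language model is edited, the watermark survives at only some token positions. Blanchet, Cai, Li, Liu, Long and Su showed that rules which examine one pivotal statistic at a time can discover such positions when $p<\alpha$ and $p+q<1$, and essentially only then. Here $p$, $q$ and $\alpha$ measure sparsity, next-token concentration and vocabulary growth. We determine the discovery boundary over all localization rules, in a model of edited passages that contains independent survival, short bursts and long segments. The boundary is a staircase, and we settle its critical cases. It equals the earlier boundary under independent survival and extends strictly beyond it even for bursts of bounded mean length. In a minimax sense, no unbiased watermark does better for a verifier without model access. One procedure attains the staircase without knowing any exponent or estimating the watermark fraction, and it controls the false discovery proportion in finite samples for every survival pattern. For short bursts and edited passages, its number of true discoveries is within a constant factor of the best among all rules. We also find a sharp threshold for discovery with a fixed vocabulary, and the exact condition for consistent classification. Coordinatewise rules can do neither task.

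## 1 Introduction

Text written with a large language model (LLM) is often a patchwork: generated passages are pasted between human ones and then revised. A watermark ties each generated token to a pseudorandom variable that a verifier can recompute [1, 12]. After revision, this tie remains at only some positions. Deciding whether it remains anywhere is global detection [13]. Naming the positions is localization.

Blanchet et al. [2] obtained a phase diagram for localization with the Gumbel-max watermark. In their regime, a fraction of order $n^{-p}$ of the $n$ tokens keeps the watermark. Each next-token prediction (NTP) distribution has mass of order $n^{-q}$ outside its most likely token, and the vocabulary has order $n^\alpha$ tokens. *Discovery* means returning a nonempty set of positions with a vanishing rate of false discoveries. Their main localization theorem [2, Theorem 4.2] says that, apart from an undecided piece of the line $p+q=1$, discovery is possible exactly when

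$$
p<\alpha\qquad\text{and}\qquad p+q<1. \tag{1}
$$

They also show that consistent classification of all positions is never possible.

Both negative statements concern coordinatewise rules, which decide about position $t$ from the pivotal statistic at $t$ alone. A verifier is under no such restriction, and surviving tokens tend to lie near one another. The discussion in [2] leaves open whether using several positions helps, and whether one method can be optimal for both scattered and contiguous evidence. We therefore ask: *where is the discovery boundary when every rule is allowed, and can it be reached without knowing how the surviving tokens are arranged?*

### 1.1 Our Contributions

**A model of edited passages.** Generated passages are the runs of a two-state Markov chain and have mean length of order $n^\beta$. Inside a passage, each token keeps its watermark with probability of order $n^{-\gamma}$. The overall surviving fraction is still of order $n^{-p}$. Independent survival is a case of $(\beta,\gamma)=(0,p)$. The burst process used in the simulations of [2] has $(\beta,\gamma)=(0,0)$.

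**Phase transitions for all rules.** For $\gamma<\alpha$, define

$$
k_\star=\Big\lfloor\frac{p-\gamma}{\alpha-\gamma}\Big\rfloor+1,
\qquad
\kappa=1-p-q-(k_\star-1)(q+\gamma-\beta)_+ . \tag{2}
$$

- **Discovery boundary.** For $\alpha>0$, discovery is possible if and only if $\gamma<\alpha$ and $\kappa>0$ (Theorem 4.1). Region (1) is the first step, $k_\star=1$, of this staircase. For short bursts the condition is
$$
p+\big(\lfloor p/\alpha\rfloor+1\big)q<1, \tag{3}
$$
so $p<\alpha$ is no longer necessary. The converse also holds, in a minimax sense, for every unbiased watermark and for rules that see all tokens and all pseudorandom variables.

- **Fixed vocabulary.** Suppose the NTP distribution is fixed, the watermarked pivot has density $f$, and a burst continues with probability $\rho$. Then the transition occurs at $\rho\|f\|_{1/p}=1$ (Theorem 4.2).

- **Classification boundary.** Classification is possible if and only if the survival probability inside passages tends to one and $\beta>q$ (Theorem 4.3).

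**Adaptive method and optimality.** Our procedure, LINK, looks for chains of nearby extreme pivots. It has a finite-sample error guarantee for any survival pattern and attains the whole staircase (Theorems 4.4 and 4.5). It also attains (1) in the model of [2], without the mixing condition and the fraction estimator used there. For short bursts and edited passages, it finds a constant fraction of the true discoveries available to any rule (Theorem 4.6). The corresponding benchmark in [2, Theorem 4.6] contains only homogeneous coordinatewise rules.

### 1.2 Related Work

**Watermark detection and localization.** We take the pivot framework from [12]. The latent labels and the exponents $(p,q,\alpha)$ come from [2], which is the closest work. Change-point, online and scanning methods for locating segments appear in [11, 14, 17].

Several papers have followed [2]. Wei et al. [16] control the false discovery rate among reported passages. Zhou et al. [18] let token-level attribution thresholds depend on neighboring pivots. He et al. [6] weight tokens using a hidden Markov working model. They obtain finite-sample simultaneous bounds that survive misspecification, and they report large empirical gains in token-level discovery. Thus the idea of borrowing from neighbors while keeping validity is already known. To our knowledge, the resulting discovery boundary, and a procedure proved to attain it, are new.

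**Sparse signal discovery and multiple testing.** The discovery problem is due to Cai and Sun [3]. Sun and Cai [15] study multiple testing in hidden Markov models, and Cai, Sun and Xia [4] develop locally adaptive weights. Kou and Walther [10] derive detection boundaries for signals that come in blocks. Kaddouri and Ndaoud [7] show that labels in a symmetric Gaussian hidden Markov model can be recovered when the signal strength dominates the switching rate. Our condition $\beta>q$ is an analogue of theirs.

Three ingredients below have clear precedents. Joining nearby threshold exceedances is used for segment detection in [5]. Our error certificate uses the exponential supermartingale technique of Katsevich and Ramdas [9]. The change of measure in Theorem 4.2 is classical in the theory of maximal segmental scores [8].

### 1.3 Organization of the Paper

Section 2 recalls the watermark, and Section 3 describes the problem and the method. Section 4 states the results, and Section 5 discusses what remains open. The Supplementary Material contains the proofs. The paper is theoretical and reports no experiments.

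## 2 Preliminaries

**Watermark embedding.** Let $\mathcal W$ be a vocabulary of size $V$. At position $t$ the model has an NTP distribution $\mathbf P_t=(P_{t,w})_{w\in\mathcal W}$. It emits $w_t=\mathsf S(\mathbf P_t,\zeta_t)$, where the pseudorandom variables $\zeta_t$ are modeled as i.i.d. The decoder $\mathsf S$ is *unbiased* if $\mathsf S(\mathbf P,\zeta)$ has law $\mathbf P$ for every $\mathbf P$. The verifier observes $(w_t,\zeta_t)$ but not $\mathbf P_t$.

**The Gumbel-max watermark.** Here $\zeta_t=(U_{t,w})_w$ has independent uniform coordinates, and the decoder maximizes $(\log U_{t,w})/P_{t,w}$ [1]. The pivot is $Y_t=U_{t,w_t}$. It is uniform on $(0,1)$ if $w_t$ is independent of $\zeta_t$. For a watermarked token with NTP distribution $\mathbf P$, its distribution function and density are [12]

$$
F_{\mathbf P}(y)=\sum_{w:P_w>0}P_w\,y^{1/P_w},\qquad f_{\mathbf P}(y)=\sum_{w:P_w>0}y^{1/P_w-1}. \tag{4}
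$$

All our positive results use this watermark.

**Notation.** We write $[n]=\{1,\dots,n\}$, and intervals of positions are sets of consecutive integers. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on the exponents and on the constants in the assumptions. They never depend on $n$, on the position or on the rule. Asymptotic inequalities are asserted for all large $n$.

## 3 Method

### 3.1 Problem Formulation

Let $\theta_t=1$ if the watermark survives at position $t$, and $\theta_t=0$ otherwise. A *rule* is any measurable, possibly randomized, map from the whole observed sequence to $(\delta_1,\dots,\delta_n)\in\{0,1\}^n$. Its discovery set is $S=\{t:\delta_t=1\}$. The rules in [2, Theorems 4.2 and 4.3] are those of the form $\delta_t=\phi_t(Y_t)$.

### 3.2 Our Method: LINK

Call $t$ a *spike at level $x$* if $Y_t\ge1-x$. When $p>\alpha$, most spikes are null at every level. A spike that closely follows another is more credible, and one that ends a longer chain is more credible still. LINK uses each generation of spikes to choose the positions tested in the next.

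**Algorithm 1 (LINK).** The input is $Y_1,\dots,Y_n$ and two levels $\lambda,\eta\in(0,1)$.

1. **Set the grid.** Put $J=\lceil\log_2n\rceil+1$ and $L=\log(2J^3/\eta)$. The grid consists of the $2J^3$ triples $(x,h,k)$ with $x\in\{2^{-1},2^{-2},\dots,2^{-2J}\}$, $h\in\{2^0,2^1,\dots,2^{J-1}\}$ and $k\in[J]$.
2. **Link spikes.** For each $(x,h)$, start from $\mathcal C_1=[n]$ and compute
$$
\mathcal S_k=\{t\in\mathcal C_k:Y_t\ge1-x\},\qquad
\mathcal C_{k+1}=\{t\in[n]:\mathcal S_k\cap[t-h,t-1]\neq\emptyset\}.
$$
3. **Certify.** Call $\mathcal S_k$ certified if
$$
2x|\mathcal C_k|+L\le\lambda|\mathcal S_k|. \tag{5}
$$
4. **Output** a largest certified set over the grid, or $\emptyset$ if there is none.

The running time is $O(n\log^3n)$. Membership of $t$ in $\mathcal C_k$ depends only on earlier pivots. A null candidate is therefore a spike with conditional probability exactly $x$, whatever the labels of its neighbors. This is why (5) needs no model for the survival pattern.

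## 4 Theoretical Guarantees

### 4.1 General Assumptions

**Assumption 4.1 (Generation and editing).** There is a filtration $(\mathcal F_t)_{t\ge0}$ such that $(w_t,\zeta_t)$ is $\mathcal F_t$-measurable and $\mathbf P_t$ is $\mathcal F_{t-1}$-measurable. Put $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(\theta_1,\dots,\theta_t)$.

(a) The variable $\zeta_t$ is independent of $\mathcal G_t$.

(b) If $\theta_t=1$, then $w_t=\mathsf S(\mathbf P_t,\zeta_t)$. If $\theta_t=0$, then given $\mathcal G_t$ the token $w_t$ has law $\mathbf P_t$ and is independent of $\zeta_t$.

These are parts (a) and (b) of [2, Assumption 4.1], except that $\mathcal F_0$ may carry information.

**Assumption 4.2 (NTP regime).** For some $q\in[0,1]$ and $\alpha\in[0,1)$, the following hold almost surely for every $t$.

(a) $V\le Cn^\alpha$ and $1-\max_wP_{t,w}\le\Delta$, where $\Delta\asymp n^{-q}$ and $\Delta\le1-c$.

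(b) The tokens with $P_{t,w}\le\min\{1/2,\,Cn^{-(\alpha+q)}\}$ have total probability at least $cn^{-q}$.

The dominant–core–light condition [2, Assumption 4.2] implies both parts.

**Assumption 4.3 (Edited passages).** The sequence $Z_1,\dots,Z_n$ is an $\mathcal F_0$-measurable stationary Markov chain on $\{0,1\}$. It moves from $0$ to $1$ with probability $a$ and from $1$ to $0$ with probability $b$, where $a,b\le1-c$. For some $\tau\in(0,1]$,

$$
\mathbb P(\theta_t=1\mid\mathcal F_{t-1},\theta_1,\dots,\theta_{t-1})=\tau Z_t .
$$

The parameters satisfy

$$
a\asymp n^{-(p-\gamma+\beta)},\qquad b\asymp n^{-\beta},\qquad\tau\asymp n^{-\gamma},
$$

with $0\le\gamma\le p\le1$, $\beta\ge0$ and $p-\gamma+\beta<1$.

A *passage* is a maximal interval of $[n]$ on which $Z_t=1$. The last inequality says that $na\to\infty$, so the expected number of passages grows. We write

$$
\pi=\frac a{a+b}\asymp n^{-(p-\gamma)},\qquad\varepsilon=\mathbb P(\theta_t=1)=\pi\tau\asymp n^{-p},
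$$

and note that $1-\pi\gtrsim1$. The labels are independent when $a+b=1$.

In our asymptotic regime the positive results allow $\mathbf P_t$ to depend arbitrarily on the past. The negative results hold already in each of two simple cases.

**Definition 4.1 (Reference experiments).** Assumptions 4.1–4.3 hold, and the verifier observes $X_1,\dots,X_n$, defined in one of two ways.

- **(A)** The watermark is Gumbel-max, $\mathbf P_1,\dots,\mathbf P_n$ is any deterministic sequence, and $X_t=Y_t$.
- **(B)** The decoder is any unbiased decoder, and $X_t=(w_t,\zeta_t)$. Each $\mathbf P_t$ is obtained from one deterministic distribution by a uniformly random permutation of $\mathcal W$. The permutations are independent of each other and of $(Z,\theta,\zeta)$.

In both cases, a rule may depend on the entire joint law of the experiment.

### 4.2 Performance Measures

Let $\mathrm{FP}$, $\mathrm{TP}$ and $\mathrm{FN}$ count the positions with $(\delta_t,\theta_t)$ equal to $(1,0)$, $(1,1)$ and $(0,1)$. Their expectations are $\mathrm{EFP}$, $\mathrm{ETP}$ and $\mathrm{EFN}$. With $0/0=0$, put

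$$
\mathrm{FDP}=\frac{\mathrm{FP}}{|S|},\qquad
\mathrm{FDR}=\mathbb E\,\mathrm{FDP},\qquad
\mathrm{mFDR}=\frac{\mathrm{EFP}}{\mathbb E|S|},\qquad
\mathrm{MDR}=\frac{\mathrm{EFN}}{\mathrm{EFN}+\mathrm{ETP}} .
$$

**Definition 4.2 (Discovery and classification).** A sequence of rules achieves *discovery* if $\mathrm{mFDR}\to0$, $\mathrm{FDR}\to0$ and $\mathbb P(S\ne\emptyset)\to1$. It achieves *classification* if $\mathrm{mFDR}\to0$ and $\mathrm{MDR}\to0$.

These are the definitions of [2], with $\mathrm{FDR}\to0$ added to discovery. The addition strengthens our positive results. It also excludes rules that earn a small mFDR on a rare event and guess otherwise. Theorem 4.6 gives a converse in terms of mFDR alone.

### 4.3 Statistical Limits and Phase Transitions

**Discovery boundary.** Recall $k_\star$ and $\kappa$ from (2).

**Theorem 4.1 (Discovery boundary).** *Let Assumptions 4.1–4.3 hold, and suppose that $\alpha>0$ or $\limsup\tau<1$.*

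*(i) If $\gamma<\alpha$ and $\kappa>0$, then a rule based on the Gumbel-max pivots achieves discovery.*

*(ii) Otherwise, in either reference experiment, no sequence of rules satisfies both $\mathrm{FDR}\to0$ and $\mathbb P(S\ne\emptyset)\to1$.*

For $\alpha>0$, three special cases are as follows.

| Survival pattern | Parameters | Discovery is possible if and only if |
|---|---|---|
| Independent | $\beta=0$, $\gamma=p$ | $p<\alpha$ and $p+q<1$ |
| Short bursts | $\beta=\gamma=0$ | $p+(\lfloor p/\alpha\rfloor+1)q<1$ |
| Long passages | $\beta\ge q+\gamma$ | $\gamma<\alpha$ |

The first row extends the converse of [2, Theorem 4.2], for independent labels, to all rules and all unbiased watermarks. It also decides the line $p+q=1$. The other rows contain points with $p\ge\alpha$. Coordinatewise rules fail at these points, because $f_{\mathbf P}\le V$ gives them $\mathrm{ETP}\le\varepsilon V(1-\varepsilon)^{-1}\mathrm{EFP}\lesssim\mathrm{EFP}$.

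The intuition for (2) is as follows. A passage has prior odds $n^{-(p-\gamma)}$, and one spike multiplies these odds by at most order $n^{\alpha-\gamma}$. Hence $k_\star$ spikes are needed. When $\beta\le q+\gamma$, about $n^\kappa$ passages contain that many.

*Remark 4.1 (Two examples).* Consider short bursts. The slice $\alpha=0.5$, $p=0.6$ is simulated in [2, Section 5.2] and lies wholly outside (1). By (3), it is discoverable exactly when $q<0.2$. The point $(p,q,\alpha)=(0.7,0.05,0.25)$ is also discoverable. With independent labels, even global detection fails there, since $2p+q-\alpha>1$ [2, Theorem 4.1].

*Remark 4.2 (The survival condition of [2]).* Assumption 4.1(c) of [2] requires the survival probability to stay of order $n^{-p}$ given the past text and pseudorandom variables. Short bursts violate it when $p,\alpha>0$. A spike at level about $n^{-(\alpha+q)}$ raises the survival probability of the next position to order at least $\min\{1,n^{\alpha-p}\}$. LINK exploits this effect. Theorem 4.5 covers both models.

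**Fixed vocabulary.** Theorem 4.1 leaves out unedited passages when $\alpha=0$. A single pivot then has a bounded likelihood ratio, but an unusually long burst can still be recognized. Write $\|f\|_s=(\int_0^1f^s)^{1/s}$.

**Theorem 4.2 (Fixed vocabulary).** *In experiment (A), let $\mathbf P_t=\mathbf P$ be a nondegenerate distribution that does not depend on $t$ or $n$. Let $\tau=1$, $b=1-\rho$ and $a\asymp n^{-p}$, with $\rho,p\in(0,1)$ fixed. Discovery is possible if $\rho\|f_{\mathbf P}\|_{1/p}>1$ and impossible if $\rho\|f_{\mathbf P}\|_{1/p}<1$.*

For the uniform distribution on $V$ tokens, $\|f_{\mathbf P}\|_{1/p}=V\{1+(V-1)/p\}^{-p}$. With $\rho=0.4$ and $p=1/2$, discovery from the pivots is thus possible exactly when $V\ge12$.

**Classification boundary.** The impossibility in [2, Theorem 4.3] extends to all rules unless passages are both long and almost unedited.

**Theorem 4.3 (Classification boundary).** *Let Assumptions 4.1–4.3 hold. If $\tau\to1$ and $\beta>q$, then a rule based on the Gumbel-max pivots achieves classification. Otherwise, no sequence of rules achieves it in either reference experiment.*

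### 4.4 Adaptive Optimality

**Guarantees for any survival pattern.** The next theorem uses neither the Markov model nor the asymptotic regime.

**Theorem 4.4 (Finite-sample validity and power).** *Let Assumption 4.1 hold, and let $S$ be the output of LINK.*

*(i) We have $\mathbb P(\mathrm{FDP}>\lambda)\le\eta$.*

*(ii) Fix a grid point $(x,h,k)$. Let $T_1,\dots,T_N$ be disjoint $\mathcal F_0$-measurable sets of $m$ positions, each contained in an interval of length $h$. Suppose that $\mathbb P(Y_t\ge1-x\mid\mathcal F_{t-1})\ge v$ at all these positions, and put $r=\mathbb P(\mathrm{Bin}(m,v)\ge k)$. On the event that*

$$
\frac{Nr}2\ge\max\Big\{\frac{2L}\lambda,\ \frac nh\Big(\frac{4hx}\lambda\Big)^k\Big\}, \tag{6}
$$

*we have $\mathbb P(|S|\ge Nr/2\mid\mathcal F_0)\ge1-e^{-Nr/8}$.*

**Adaptive optimality for discovery.** One choice of the two levels works for all exponents.

**Theorem 4.5 (Adaptive discovery).** *Let Assumptions 4.1 and 4.2 hold, and run LINK with $\lambda=1/\log n$ and $\eta=n^{-2}$. Suppose that either*

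*(a) Assumption 4.3 holds with $\gamma<\alpha$ and $\kappa>0$; or*

*(b) $\mathbb P(\theta_t=1\mid\mathcal F_{t-1})\ge cn^{-p}$ for all $t$, with $p<\alpha$ and $\kappa:=1-p-q>0$.*

*Then LINK achieves discovery, with $\mathrm{FDR}\le\lambda+n^{-2}$ and $\mathrm{mFDR}\le\lambda+o(n^{-1})$. For some $c'>0$, it has $\mathrm{TP}\ge c'n^\kappa$ with probability tending to one.*

Case (b) contains the setting of [2, Theorem 4.5].

**Near-optimal discovery power.** The exponent $\kappa$ also gives the largest attainable number of discoveries.

**Theorem 4.6 (Optimal number of discoveries).** *Suppose that $\gamma<\alpha$, and that $\beta=0$ or $\limsup\tau<1$. In either reference experiment, every rule satisfies*

$$
\mathrm{ETP}\le C(\mathrm{EFP}+n^\kappa).
$$

*Consequently, $\mathrm{mFDR}\to0$ implies $\mathbb E|S|\lesssim n^\kappa$.*

Under these conditions, LINK is within a constant factor of every competitor when $\kappa>0$. When $\kappa<0$, discovery is impossible even under the definition in [2].

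## 5 Discussion

The barrier $p<\alpha$ is intrinsic when survival is independent. For edited passages it is replaced by $\gamma<\alpha$, a condition on the surviving fraction inside a passage. Overall sparsity then determines how many spikes must be seen together.

Three questions remain. First, when $\alpha=0$ and $\limsup\tau=1$, we have given a discovery threshold only in the setting of Theorem 4.2. Second, the rules constructed for Theorems 4.2 and 4.3 use the model parameters, unlike LINK. Third, Theorem 4.6 excludes long, nearly unedited passages. There, a verifier who trusts the model can also select the unremarkable tokens between spikes, as the classification rule does. It would be useful to know how much of that gain is compatible with validity for every survival pattern.

# Supplementary Material

## A Proofs of the Theoretical Guarantees

We take the theorems in order. Each subsection states its lemmas, proves the theorem, and then proves the lemmas.

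### A.1 Proof of Theorem 4.1: Discovery boundary

The converse uses only two properties of the likelihood ratio.

**Lemma A.1 (Likelihood ratios).** *In either reference experiment, the $X_t$ are independent given $(Z,\theta)$. There is a probability measure $\nu$ such that $X_t$ has law $\nu$ if $\theta_t=0$ and law $f_t\,d\nu$ if $\theta_t=1$, where*

$$
f_t\le V,\qquad\int(f_t-1)_+\,d\nu\le\Delta .
$$

We attach unobserved *marks* to the informative observations. Given $(Z,\theta,X)$, let the $M_t$ be independent Bernoulli variables with means $\theta_t(1-1/f_t(X_t))_+$. The *subdensity* of a random vector $W$ on an event $E$ is the density of $\mathbb P(W\in\cdot\,,E)$ with respect to the appropriate power of $\nu$.

Given $\theta_t=1$, the subdensity of $X_t$ is $f_t\wedge1$ on $\{M_t=0\}$ and $(f_t-1)_+$ on $\{M_t=1\}$. Given $Z$, the pairs $(X_t,M_t)$ are independent. When $Z_t=1$, the subdensity of $X_t$ is

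$$
1-\tau+\tau(f_t\wedge1)\le1\ \text{ on }\{M_t=0\},\qquad g_t:=\tau(f_t-1)_+\ \text{ on }\{M_t=1\}. \tag{7}
$$

The next two lemmas charge true discoveries to false ones. We write $\theta_{-t}$ for all labels except $\theta_t$.

**Lemma A.2 (Changing one label).** *Suppose that $\mathbb P(\theta_t=1\mid\theta_{-t})\le A\,\mathbb P(\theta_t=0\mid\theta_{-t})$ for all $t$. Then every rule satisfies*

$$
\mathrm{ETP}\le AV\cdot\mathrm{EFP},\qquad
\mathbb E\sum_t\delta_t\theta_t(1-M_t)\le A\cdot\mathrm{EFP},\qquad
\mathrm{ETP}\le A\cdot\mathrm{EFP}+n\varepsilon\Delta .
$$

*The hypothesis holds with $A=\tau/(1-\tau)$ if $\tau<1$. It holds with $A=O(1)$ if $\beta=0$ and $p=\gamma$.*

For an interval $I=[i,j]\subseteq[n]$, define

$$
\omega_I=\frac{a}{b(1-a)^2}\;b^{\mathbf 1\{i>1\}+\mathbf 1\{j<n\}}\,\varrho^{|I|-1},\qquad\varrho=\frac{1-b}{1-a}.
$$

**Lemma A.3 (Deleting one passage).** *For each interval $I$, let $E_I$ be an event determined by $(X_s,M_s)_{s\in I}$. Suppose that, given $Z\equiv1$ on $I$, the subdensity of $(X_s)_{s\in I}$ on $E_I$ is at most $K_I$. Then for every rule and every $t$,*

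$$
\mathbb P(\delta_t=1,\ t\text{ lies in a passage }I\text{ for which }E_I\text{ occurs})
\le\Big(\sum_{I\ni t}\omega_IK_I\Big)\mathbb P(\delta_t=1,\theta_t=0).
$$

When $\gamma<\alpha$, put $k=k_\star$, $D=1+\tau V$ and $\mu=\tau\Delta/b$. Call a passage $I$ *rich* if

$$
M_I:=\sum_{s\in I}M_s\ge k\qquad\text{or}\qquad G_I:=\sum_{s\in I}g_s(X_s)\ge kD,
$$

and *poor* otherwise.

**Lemma A.4 (Rich and poor passages).** *Let $\gamma<\alpha$ and $\beta\le q+\gamma$.*

*(a) Given $Z$, different passages are rich independently. For a passage $I$, both $\mathbb P(I\text{ is rich}\mid Z)$ and $\mathbb E[M_I\mathbf 1\{I\text{ is rich}\}\mid Z]$ are at most $r_I:=C(|I|\tau\Delta)^k$.*

*(b) For each fixed integer $j\ge1$, the sum over passages satisfies $\mathbb E\sum_I|I|^j\lesssim nab^{-j}$. In particular, $\mathbb E\sum_Ir_I\lesssim na\mu^k\asymp n^\kappa$.*

*(c) If $p>\gamma$, then for every rule the expected number of selected positions in poor passages is at most $C\cdot\mathrm{EFP}$.*

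**Proof of Theorem 4.1.** Part (i) is contained in Theorem 4.5, which is proved in Section A.5.

For part (ii), suppose that $\mathrm{FDR}\to0$ and $\mathbb P(S\neq\emptyset)\to1$. Whenever $S$ is nonempty, keep one uniformly chosen element and discard the rest. The expected number of false discoveries of the new rule is the FDR of the old one. So the new rule satisfies

$$
|S|\le1,\qquad\mathrm{EFP}\to0,\qquad\mathrm{ETP}\to1. \tag{8}
$$

We show that (8) is impossible.

*Case 1: $\gamma\ge\alpha$.* Either $\gamma>0$ and $\tau\to0$, or $\gamma=\alpha=0$ and $\limsup\tau<1$ by hypothesis. Lemma A.2 gives $\mathrm{ETP}\lesssim\tau V\cdot\mathrm{EFP}\lesssim\mathrm{EFP}$, contradicting (8).

*Case 2: $q=1$.* Given any $\theta$, the density of $X$ is at least $\prod_t(f_t\wedge1)$. This function does not depend on $\theta$ and has integral at least $(1-\Delta)^n\gtrsim1$. Integrating the nonnegative quantity $1-\sum_t\delta_t\theta_t$ against it gives $1-\mathrm{ETP}\ge(1-\Delta)^n(1-\varepsilon)\gtrsim1$. This contradicts (8).

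*Case 3: $\gamma<\alpha$, $\kappa\le0$ and $q<1$.* If $\beta\ge q+\gamma$, we would have $\kappa=1-p-q\ge1-(p-\gamma+\beta)>0$. Hence $\beta<q+\gamma$ and $\mu\to0$. We claim that

$$
\mathrm{ETP}\le C\cdot\mathrm{EFP}+\mathbb P(\text{some passage is rich}). \tag{9}
$$

Since $|S|\le1$, the last term bounds the contribution of rich passages. If $p>\gamma$, Lemma A.4(c) handles the poor ones. If $p=\gamma$, then $k=1$, so poor passages have no marks. Also $\gamma=p\ge1-q>0$, so $\tau\to0$, and the second inequality of Lemma A.2 applies. This proves (9).

By Lemma A.4(b), $\mathbb E\sum_Ir_I\le K$ for a constant $K$, and $\mathbb E\sum_Ir_I^2\lesssim na\mu^{2k}\lesssim\mu^k\to0$. By Markov's inequality, with probability at least $1/3$ we have both $\sum_Ir_I\le2K$ and $\max_Ir_I\le1/2$. For such $Z$, no passage is rich with conditional probability at least $\prod_I(1-r_I)\ge e^{-4K}$. Now (9) gives $\limsup\mathrm{ETP}\le1-e^{-4K}/3$, contradicting (8). ∎

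**Auxiliary proofs for Theorem 4.1.**

*Proof of Lemma A.1.* Consider experiment (A). Given $Z$ and the earlier pairs, the law of $(\theta_t,Y_t)$ depends only on $t$ and $Z_t$. Given $\theta_t$ as well, the law of $Y_t$ depends only on $t$ and $\theta_t$. This gives the conditional independence, with $\nu$ uniform and $f_t=f_{\mathbf P_t}\le V$. Put $P_\star=\max_wP_{t,w}$. As in [2],

$$
\int(f_t-1)_+=\int(1-f_t)_+\le\int_0^1\big(1-y^{1/P_\star-1}\big)\,dy=1-P_\star\le\Delta .
$$

In experiment (B), conditional independence follows in the same way, because each position has a fresh permutation. Under the null law $\nu$, the token is uniform on $\mathcal W$ and independent of $\zeta_t$. Hence

$$
f_t(w,\zeta)=V\,\mathbb P\big(\mathsf S(\mathbf P_t,\zeta)=w\big)\le V,
$$

where the probability is over the permutation. Let $w_t^\star$ be the image under the permutation of a fixed most likely token. Then $(w_t^\star,\zeta_t)$ has law $\nu$. By unbiasedness, $\mathsf S(\mathbf P_t,\zeta_t)\ne w_t^\star$ with probability at most $\Delta$. This coupling bounds the total variation distance $\int(f_t-1)_+d\nu$ by $\Delta$. ∎

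*Proof of Lemma A.2.* Fix $\theta_{-t}$. The density of $X$ given $\theta_t=1$ is $f_t\le V$ times its density given $\theta_t=0$. For the subdensity on $\{M_t=0\}$, the factor is $f_t\wedge1\le1$. Multiply by $\mathbb P(\delta_t=1\mid X)$, integrate, apply the hypothesis, average over $\theta_{-t}$ and sum over $t$. This gives the first two inequalities. The third follows from the second and $\mathbb E\sum_tM_t\le n\varepsilon\Delta$.

We always have $\mathbb P(\theta_t=1\mid Z,\theta_{-t})\le\tau$, which gives the first choice of $A$. If $\beta=0$ and $p=\gamma$, all initial and transition probabilities of $Z$ are bounded below. Then $\mathbb P(\theta_t=0\mid Z_{-t},\theta_{-t})\ge\mathbb P(Z_t=0\mid Z_{-t})\gtrsim1$, which gives the second. ∎

*Proof of Lemma A.3.* Let $z$ be a path in which $I$ is a passage of length $\ell$. Let $z^I$ be the same path with $I$ set to zero. Since $\pi/(1-\pi)=a/b$, the ratio $\mathbb P(Z=z)/\mathbb P(Z=z^I)$ equals

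$$
\frac{ab\,\varrho^{\ell-1}}{(1-a)^2},\qquad\frac{a\,\varrho^{\ell-1}}{1-a}\qquad\text{or}\qquad\frac ab\,\varrho^{\ell-1},
$$

according as $I$ contains zero, one or two endpoints of $[n]$. Each of these is at most $\omega_I$.

The observations outside $I$ have the same law under $z$ and $z^I$, and they are conditionally independent of those inside. Under $z^I$, the observations inside have density one. Therefore

$$
\mathbb P(\delta_t=1,E_I,Z=z)\le\omega_IK_I\,\mathbb P(\delta_t=1,Z=z^I).
$$

For fixed $I\ni t$, the map $z\mapsto z^I$ is injective, and $Z=z^I$ forces $\theta_t=0$. Sum over $z$ and then over $I\ni t$. ∎

*Proof of Lemma A.4.* (a) Independence holds because passages are disjoint. Condition on $Z$ and put $u=|I|\tau\Delta$. The marks in $I$ are independent with means $\int g_s\,d\nu\le\tau\Delta$, so

$$
\mathbb P(M_I\ge k)\le\mathbb E\binom{M_I}k\le\frac{u^k}{k!} .
$$

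The variables $g_s(X_s)/D$ are independent and lie in $[0,1]$. The density of $X_s$ is $1-\tau+\tau f_s\le D$, so each has mean at most $\int g_s\,d\nu\le\tau\Delta$. Chernoff's bound gives $\mathbb P(G_I\ge kD)\le(eu/k)^k$, an inequality that is trivial when $u\ge k$. This bounds the probability of being rich. For the expectation, use

$$
M_I\mathbf 1\{I\text{ is rich}\}\le k\binom{M_I}k+k\,\mathbf 1\{I\text{ is rich}\}.
$$

(b) A passage starts at a given position $i>1$ with probability at most $a$. Given its start, its length is dominated by a geometric variable with mean $1/b$, whose $j$th moment is at most $j!\,b^{-j}$. Thus $\mathbb E\sum_I|I|^j\le(1+na)j!\,b^{-j}$, and $na\to\infty$. Finally, $na\mu\asymp n^{1-p-q}$ and $\mu\asymp n^{-(q+\gamma-\beta)}$, so $na\mu^k\asymp n^\kappa$.

(c) Let $E_I=\{M_I<k,\ G_I<kD\}$. Sum over the possible sets $B$ of marked positions and use (7). The subdensity on $E_I$ is at most

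$$
\mathbf 1\{G_I<kD\}\sum_{B\subseteq I,\ |B|<k}\ \prod_{s\in B}g_s
\ \le\ \mathbf 1\{G_I<kD\}\sum_{j<k}\frac{G_I^j}{j!}\ \le\ e^kD^{k-1}=:K_I .
$$

This bound does not depend on the length of $I$.

Since $p>\gamma$, we have $a\le b/2$ for large $n$, and then $\varrho\le1-b/2$. Summing separately over the two endpoints of $I$ gives

$$
\sum_{I\ni t}\omega_I\le\frac{4a}b\Big(1+\frac b{1-\varrho}\Big)^2\le\frac{36a}b .
$$

Therefore $\sum_{I\ni t}\omega_IK_I\lesssim n^{-(p-\gamma)+(k-1)(\alpha-\gamma)}\le1$, by the definition of $k_\star$. Apply Lemma A.3 and sum over $t$. ∎

### A.2 Proof of Theorem 4.2: Fixed vocabulary

The *blocks of length $h$* are the intervals $[(i-1)h+1,ih]$ for $1\le i\le\lfloor n/h\rfloor$. A block is *full* if $Z\equiv1$ on it.

**Lemma A.5 (Full blocks).** *Under Assumption 4.3, the number $N$ of full blocks of length $h$ satisfies*

$$
\mathbb EN=\lfloor n/h\rfloor\pi(1-b)^{h-1},\qquad\operatorname{Var}N\lesssim\Big(1+\frac1{bh}\Big)\mathbb EN .
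$$

**Proof of Theorem 4.2.** Write $f=f_{\mathbf P}$. Here $\theta=Z$ and $\pi\asymp a\asymp n^{-p}$.

*Impossibility.* Suppose $\rho\|f\|_{1/p}<1$. By continuity, there are $s>1/p$ and $\rho_1>\rho$ with $\rho_1\|f\|_s<1$. For an interval $I$ of length $\ell$, put

$$
\Lambda_I=\prod_{t\in I}f(Y_t),\qquad K_I=(a\rho_1^\ell\ell^3)^{-1},\qquad E_I=\{\Lambda_I\le K_I\}.
$$

For large $n$ we have $\varrho\le\rho_1$, so $\omega_I\lesssim a\rho_1^\ell$ and $\sum_{I\ni t}\omega_IK_I\lesssim\sum_\ell\ell^{-2}$.

The interval $I$ is a passage with probability at most $\pi\rho^{\ell-1}\lesssim a\rho_1^\ell$. Given that it is, Markov's inequality for $\Lambda_I^{s-1}$ shows that $E_I$ fails with probability at most $K_I^{1-s}\|f\|_s^{s\ell}$. The expected number of passages for which $E_I$ fails is therefore at most

$$
Cna^s\sum_{\ell\ge1}\ell^{3s}(\rho_1\|f\|_s)^{s\ell}\lesssim n^{1-ps}\to0 .
$$

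By Lemma A.3, every rule with $|S|\le1$ has $\mathrm{ETP}\le C\cdot\mathrm{EFP}+o(1)$. This excludes (8), and hence discovery.

*Achievability.* Suppose $\rho\|f\|_{1/p}>1$. The convex function $\psi(s)=\log\int(\rho f)^s$ satisfies $\psi(1)<0<\psi(1/p)$. So it has a root $s\in(1,1/p)$, and $m:=\psi'(s)>0$.

Let $Q$ make the pivots independent with density $(\rho f)^s$, and let $\mathbb P_0$ make them independent and uniform. Under $Q$, the variables $\xi_i=\log(\rho f(Y_i))$ have mean $m$. They have finite variance because $f$ is bounded. Choose $u>p$ with $p+(s-1)u<1$, which is possible because $sp<1$. Put $\ell=\lceil u\log n/m\rceil$ and

$$
H=\Big\{\max_{j\le\ell}\Big|\sum_{i\le j}\xi_i-jm\Big|\le\ell^{2/3}\Big\}.
$$

The rule selects all positions of every block of length $\ell$ whose pivots satisfy $H$.

Kolmogorov's inequality gives $Q(H)\to1$. Hence $\mathbb P_0(H)=\mathbb E_Q[e^{-s\sum_i\xi_i}\mathbf 1_H]=n^{-su+o(1)}$. A given block is full and selected with probability

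$$
r=\pi\rho^{-1}\mathbb E_0\big[e^{\sum_i\xi_i}\mathbf 1_H\big]\ge\pi e^{m\ell-\ell^{2/3}}\,\mathbb P_0(H)=n^{-p-(s-1)u+o(1)}. \tag{10}
$$

The number $G$ of such blocks thus has mean $R=\lfloor n/\ell\rfloor r\to\infty$. Given $Z$, it is binomial with $N$ trials and a deterministic success probability. Lemma A.5 gives $\operatorname{Var}G\lesssim R$, so $G/R\to1$ in probability.

Call a block *bad* if it contains at least $\ell^{3/4}$ null positions. We show that a block is bad and selected with probability $o(r)$. By (10), the all-null pattern contributes at most $\mathbb P_0(H)\le rn^{p-u+o(1)}=o(r)$.

Now take a pattern $z\in\{0,1\}^\ell$ with $|z|$ ones arranged in $j\ge1$ runs. It has probability at most $(Ca)^j\rho^{|z|}$. On $H$ we have $\sum_iz_i\xi_i\le m|z|+2j\ell^{2/3}$. So this pattern occurs together with $H$ with probability at most

$$
(Ca)^j\,\mathbb E_0\big[e^{\sum_iz_i\xi_i}\mathbf 1_H\big]\le\big(Cae^{2\ell^{2/3}}\big)^je^{m|z|}\,\mathbb P_0(H).
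$$

There are at most $\ell^{2j}$ patterns with $j$ runs, and $a\ell^2e^{2\ell^{2/3}}\to0$. Sum over $j\ge1$ and $|z|\le\ell-\ell^{3/4}$, and compare with (10). The total is at most $Cr\ell^2\exp(3\ell^{2/3}-m\ell^{3/4})=o(r)$.

Hence the number $B$ of selected bad blocks has $\mathbb EB=o(R)$. We have $\mathrm{FP}\le\ell B+\ell^{-1/4}|S|$ and $|S|\ge\ell G$. It follows that $\mathrm{mFDR}\to0$, that $\mathbb P(S\ne\emptyset)\to1$, and that $\mathrm{FDP}\to0$ in probability. Since $\mathrm{FDP}\le1$, also $\mathrm{FDR}\to0$. ∎

**Auxiliary proof for Theorem 4.2.**

*Proof of Lemma A.5.* The mean is immediate. For $u\ge1$,

$$
\mathbb P(Z_{t+u}=1\mid Z_t=1)-\pi=(1-\pi)(1-a-b)^u .
$$

Since $a,b\le1-c$, we have $|1-a-b|\le1-cb$. The indicators that blocks $i<j$ are full therefore have covariance at most $\pi(1-b)^{h-1}e^{-cbh(j-i-1)}$ in absolute value. Summing gives $\operatorname{Var}N\le\{1+2/(1-e^{-cbh})\}\mathbb EN$. ∎

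### A.3 Proof of Theorem 4.3: Classification boundary

We need a variant of the pivot tail estimate in [2].

**Lemma A.6 (Spike probability).** *Let Assumptions 4.1 and 4.2 hold. Let $x$ be the power of two in $(n^{-(\alpha+q)}/4,\ n^{-(\alpha+q)}/2]$. There is a deterministic $d\asymp n^{-q}$ such that*

$$
\mathbb P(Y_t\ge1-x\mid\mathcal G_t)\ge x+\theta_td,
$$

*with equality when $\theta_t=0$.*

We also use a standard coupling. Suppose adapted indicators have conditional success probabilities at least $v$. Then, given $\mathcal F_0$, they jointly dominate independent Bernoulli$(v)$ variables. To see this, generate them in order from independent uniforms, using their conditional probabilities given $\mathcal F_0$ and their own past.

**Proof of Theorem 4.3.** Since $\mathrm{ETP}+\mathrm{EFN}=n\varepsilon$, classification is equivalent to

$$
\mathrm{EFP}+\mathrm{EFN}=o(n\varepsilon). \tag{11}
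$$

*Achievability.* Let $\tau\to1$ and $\beta>q$, so that $n\varepsilon\asymp na/b$. Take $x$ and $d$ from Lemma A.6, and put $h=\lceil n^{(q+\beta)/2}\rceil$. Select each block of length $h$ that contains at least $h(x+d/2)$ spikes at level $x$.

Condition on $\mathcal F_0$. In a block with $Z\equiv0$, the number of spikes is $\mathrm{Bin}(h,x)$. In a full block it dominates $\mathrm{Bin}(h,x+3d/4)$ for large $n$. Since $x\lesssim d$, Bernstein's inequality bounds both error probabilities by $e^{-chd}$, and $hd\asymp n^{(\beta-q)/2}$.

Every other block contains a switch of $Z$, and the expected number of switches is at most $2na$. Fewer than $h$ positions lie outside the blocks. Thus

$$
\mathrm{EFP}+\mathrm{EFN}\le ne^{-chd}+2nah+h=o(na/b),
$$

because $bh\to0$ and $na\to\infty$.

*Impossibility when $\tau\not\to1$.* Along a subsequence, $\tau\le1-c$. Lemma A.2 gives $\mathrm{ETP}\le C\cdot\mathrm{EFP}+n\varepsilon\Delta$. Since $\Delta\le1-c$, this contradicts (11).

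*Impossibility when $\tau\to1$ and $\beta\le q$.* Put $\ell_0=\lceil1/b\rceil$, which is $o(n)$. Call a passage *silent* if it has length at most $\ell_0$ and no marks. Apply Lemma A.3 with $E_I=\{M_I=0\}$ and $K_I=1$ when $|I|\le\ell_0$, and with $E_I=\emptyset$ and $K_I=0$ otherwise. For $|I|\le\ell_0$ we have $\varrho^{|I|-1}\le(1-a)^{-1/b}\lesssim1$, because $a\lesssim b$ and $a\le1-c$. Hence

$$
\sum_{I\ni t}\omega_IK_I\lesssim\frac ab(1+b\ell_0)^2\lesssim1 .
$$

So the expected number of selected positions in silent passages is at most $C\cdot\mathrm{EFP}$.

For $2\le i\le n/2$ and $\ell\le\ell_0$, the interval $[i,i+\ell-1]$ is a silent passage with probability at least

$$
(1-\pi)\,a(1-b)^{\ell-1}b\,(1-\Delta)^\ell\gtrsim ab .
$$

Here we used $\Delta\lesssim b$ and $b,\Delta\le1-c$. The expected total length of silent passages is therefore at least $c\,nab\ell_0^2\gtrsim n\varepsilon$. The expected number of null positions inside passages is $(1-\tau)n\pi=o(n\varepsilon)$. Hence $\mathrm{EFN}\ge cn\varepsilon-C\cdot\mathrm{EFP}$, contradicting (11). ∎

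**Auxiliary proof for Theorem 4.3.**

*Proof of Lemma A.6.* If $\theta_t=0$, the pivot is conditionally uniform. If $\theta_t=1$, then (4) shows that the probability exceeds $x$ by

$$
(1-x)\sum_{w:P_{t,w}>0}P_{t,w}\big\{1-(1-x)^{1/P_{t,w}-1}\big\}.
$$

Every term is nonnegative. For the tokens in Assumption 4.2(b), we have $1/P_{t,w}-1\ge1/(2P_{t,w})\ge1/(8Cx)$. For these tokens the expression in braces is at least $1-e^{-1/(8C)}$. They have total mass at least $cn^{-q}$, and $1-x\ge1/2$. ∎

### A.4 Proof of Theorem 4.4: Finite-sample validity and power

The following deterministic fact lets us avoid any analysis of the law of the candidate sets.

**Lemma A.7 (Many chains force a certificate).** *For any pivots and any grid point $(x,h,k)$, suppose that*

$$
|\mathcal S_k|\ge\max\Big\{\frac{2L}\lambda,\ \frac nh\Big(\frac{4hx}\lambda\Big)^k\Big\}.
$$

*Then the output of LINK satisfies $|S|\ge|\mathcal S_k|$.*

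**Proof of Theorem 4.4.** (i) Fix a grid point and put $H_t=(1-\theta_t)\mathbf 1\{t\in\mathcal C_k\}$. By induction on $k$, the event $\{t\in\mathcal C_k\}$ is determined by $Y_1,\dots,Y_{t-1}$. So $H_t$ is $\mathcal G_t$-measurable. On $\{H_t=1\}$ the pivot $Y_t$ is conditionally uniform, which gives

$$
\mathbb E\big[\exp(H_t\mathbf 1\{Y_t\ge1-x\})\mid\mathcal G_t\big]=1+(e-1)xH_t\le e^{2xH_t}.
$$

The number of null positions in $\mathcal S_k$ is $F=\sum_tH_t\mathbf 1\{Y_t\ge1-x\}$, and $\sum_tH_t\le|\mathcal C_k|$. Successive conditioning yields $\mathbb E\exp(F-2x|\mathcal C_k|)\le1$. Hence $F>2x|\mathcal C_k|+L$ has probability at most $e^{-L}=\eta/(2J^3)$. By a union bound and (5), with probability at least $1-\eta$ every certified set has false discovery proportion at most $\lambda$.

(ii) Suppose $T_i$ contains spikes $t_1<\dots<t_k$. Consecutive ones are less than $h$ apart, so $t_j\in\mathcal S_j$ by induction on $j$. The sets $T_i$ are disjoint, so $|\mathcal S_k|$ is at least the number of them that contain $k$ or more spikes. By the coupling in Section A.3, this number dominates $\mathrm{Bin}(N,r)$ given $\mathcal F_0$. Chernoff's bound gives $|\mathcal S_k|\ge Nr/2$ with conditional probability at least $1-e^{-Nr/8}$. Now apply (6) and Lemma A.7. ∎

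**Auxiliary proof for Theorem 4.4.**

*Proof of Lemma A.7.* Clearly $\mathcal S_2\subseteq\mathcal S_1$. If $\mathcal S_j\subseteq\mathcal S_{j-1}$, then $\mathcal C_{j+1}\subseteq\mathcal C_j$ and so $\mathcal S_{j+1}\subseteq\mathcal S_j$. The sets are thus nested, and it is enough to show that one of $\mathcal S_1,\dots,\mathcal S_k$ is certified.

Suppose that none is. For $j\le k$ we have $L\le\lambda|\mathcal S_j|/2$, so the failure of (5) gives $|\mathcal S_j|<(4x/\lambda)|\mathcal C_j|$. Also $|\mathcal C_1|=n$ and $|\mathcal C_{j+1}|\le h|\mathcal S_j|$. Iterating gives $|\mathcal S_k|<(n/h)(4hx/\lambda)^k$, a contradiction. ∎

### A.5 Proof of Theorem 4.5: Adaptive discovery

Take $x\asymp n^{-(\alpha+q)}$ and $d\asymp n^{-q}$ from Lemma A.6. This $x$ is on the grid because $\alpha+q<2$. Note that $L/\lambda=O(\log^2n)$. We first show that

$$
\mathbb P(|S|\ge c_1n^\kappa)\to1\quad\text{for some }c_1>0. \tag{12}
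$$

*Case (a).* Let $k=k_\star$, and let $h$ be the smallest power of two that is at least $kn^{\min\{\beta,\,q+\gamma\}}$. Since $\beta<1$, the triple $(x,h,k)$ is on the grid for large $n$. Apply Theorem 4.4(ii) to the full blocks of length $h$, with $m=h$ and $v=\tau d$. This value of $v$ is admissible by Lemma A.6 and Assumption 4.3.

We have $bh\lesssim1$, so Lemma A.5 gives

$$
\mathbb EN\asymp\frac{n\pi}h,\qquad\frac{\operatorname{Var}N}{(\mathbb EN)^2}\lesssim\frac1{n\pi b}\asymp\frac1{na}\to0 .
$$

Thus $N\gtrsim n\pi/h$ on an $\mathcal F_0$-measurable event of probability tending to one.

Next, $hv\asymp n^{-(q+\gamma-\beta)_+}\lesssim1$. Splitting the $h$ trials into $k$ groups gives

$$
r\ge\big\{1-(1-v)^{\lfloor h/k\rfloor}\big\}^k\gtrsim(hv)^k .
$$

On the event above, therefore,

$$
Nr\gtrsim n\pi v(hv)^{k-1}\asymp n^\kappa,
\qquad
\frac{Nr}{(n/h)(4hx/\lambda)^k}\gtrsim\pi\Big(\frac{\lambda v}x\Big)^k\asymp\frac{n^{k(\alpha-\gamma)-(p-\gamma)}}{(\log n)^k}.
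$$

We have $\kappa>0$, and $k_\star(\alpha-\gamma)>p-\gamma$ by (2). So (6) holds for large $n$, and (12) follows.

*Case (b).* Take $h=m=k=1$ and the $N=n$ singletons, with $v=cn^{-p}d$. Then $Nr\asymp n^{1-p-q}$, while $4nx/\lambda\asymp n^{1-\alpha-q}\log n$. Since $p<\alpha$ and $p+q<1$, condition (6) holds for large $n$, and (12) follows.

In both cases, Theorem 4.4(i) gives $\mathrm{FDR}\le\lambda+n^{-2}$ and $\mathrm{EFP}\le\lambda\mathbb E|S|+n^{-1}$. By (12), $\mathbb E|S|\to\infty$, so $\mathrm{mFDR}\le\lambda+o(n^{-1})$. Finally, $\mathrm{TP}\ge(1-\lambda)c_1n^\kappa$ with probability tending to one. ∎

### A.6 Proof of Theorem 4.6: Optimal number of discoveries

*Case 1: $p=\gamma$ or $\beta>q+\gamma$.* Here $\kappa=1-p-q$. Under the hypotheses of the theorem, either $\limsup\tau<1$, or $\beta=0$ and $p=\gamma$. So Lemma A.2 applies with $A=O(1)$. It gives $\mathrm{ETP}\le C\cdot\mathrm{EFP}+n\varepsilon\Delta$, and $n\varepsilon\Delta\asymp n^\kappa$.

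*Case 2: $p>\gamma$ and $\beta\le q+\gamma$.* By Lemma A.4(c), poor passages contribute at most $C\cdot\mathrm{EFP}$ to $\mathrm{ETP}$. It remains to treat rich passages.

If $\beta=0$, parts (a) and (b) of Lemma A.4 bound their expected total length by

$$
\mathbb E\sum_I|I|\,r_I\lesssim b^{-1}na\mu^k\asymp n^\kappa .
$$

If $\limsup\tau<1$, unmarked positions contribute at most $C\cdot\mathrm{EFP}$ by Lemma A.2. Marked positions in rich passages contribute at most $\mathbb E\sum_Ir_I\lesssim n^\kappa$ by Lemma A.4. This proves the inequality.

If $\mathrm{mFDR}\to0$, then $\mathrm{EFP}=o(1)\cdot\mathrm{ETP}$. Absorbing this term into the left side gives $\mathrm{ETP}\lesssim n^\kappa$, and hence $\mathbb E|S|\lesssim n^\kappa$. ∎
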